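\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mE}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Finite-Time Error Bounds for Greedy-GQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy-GQ is a two timescale method for off-policy control that minimizes a non-convex projected Bellman error. Wang, Zhou and Zou bounded its expected squared gradient norm after $T$ samples by $\mathcal O(1/\sqrt T)$ for i.i.d.\ data and by $\mathcal O(\log T/\sqrt T)$ for Markovian data. We give a short, self-contained proof of their theorem over its whole range of step-size exponents. The proof uses one potential, a Moreau envelope in which both parameters are compared with a fixed point, so that no bound on the tracking error is needed. The same argument removes the factor $\log T$ and accounts for the projection step, which the original computations omit.
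\end{abstract}

\section{Introduction}
Reinforcement learning (RL) on large state spaces relies on function approximation, and often on data collected by a policy other than the one being learned. Q-learning can diverge in this situation. Greedy-GQ \cite{maei} responds by descending a projected Bellman error $J(\theta)$. One transition does not provide an unbiased estimate of $\nabla J$, so the algorithm maintains a second, faster parameter $\omega$, which follows the solution $\omega^*(\theta)$ of a least-squares problem.

Wang, Zhou and Zou \cite[Theorem 1]{wzz} showed that Greedy-GQ with one sample per step attains the rate of non-convex stochastic gradient descent, up to a logarithm in the Markovian case. This paper gives a simpler proof of that theorem.

\subsection{Main Challenges and Contributions}
The difficulty is that the target $\omega^*(\theta_t)$ moves. In \cite{wzz} its motion is expanded by Taylor's formula, a recursion for the tracking error $\omega_t-\omega^*(\theta_t)$ is unrolled and summed, and the resulting inequalities between tracking error and gradient norm are solved. This takes ten lemmas, four of which are separate mixing-time arguments.

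We compare $(\theta_t,\omega_t)$ with $(y,\omega^*(y))$ for a \emph{fixed} $y$, and minimize over $y$ only after the one-step inequality has been derived. The target then stands still, and a step of the algorithm is analyzed by expanding a square. Apart from routine Lipschitz bounds, the proof consists of one deterministic inequality, one conditional expectation and one telescoping sum. It covers both sampling models at once, and it uses no outside convergence result.

\subsection{Related Work}
\textbf{Greedy-GQ.} Wang and Zou \cite{wz} obtained the rate $\mathcal O(T^{-1/3}\log T)$ for bounded iterates, which \cite{wzz} improved. Xu and Liang \cite{xl} proved sample complexity $\mathcal O(\epsilon^{-2})$ for a variant with large mini-batches.

\textbf{Coupled stochastic approximation.} Shen and Chen \cite{sc} obtain the rate $\mathcal O(T^{-1/2})$ for general coupled recursions. They add the squared tracking error to the Lyapunov function and control the moving target through its smoothness. Huang et al.\ \cite{huang} dispense with that smoothness by using auxiliary sequences in which the slow variable is frozen. Both analyses are unprojected and require the noise to have small or zero conditional mean, which fails along a Markov trajectory. Singh, Borkar and Moulines \cite{sbm} treat Markov noise with polyhedral projections through the Skorokhod map, under a decrease condition on the limiting ODE.

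\textbf{Moreau envelopes and Poisson equations.} Our two tools are known. The Moreau envelope as a potential for projected non-convex stochastic methods is due to Davis and Drusvyatskiy \cite{dd}, and our argument is modeled on theirs. Alacaoglu and Lyu \cite{al} extended it to dependent data. In bilevel optimization, \cite{hong,stable} combine an envelope in the slow variable with a separate tracking estimate. Correcting a Lyapunov function by a solution of the Poisson equation is classical \cite{bmp,ky}; see \cite{karimi,hm} for finite-time versions. The step that we have not seen elsewhere is to put both the fast variable and the Poisson correction \emph{inside} the minimization that defines the envelope.

\section{Preliminaries}

\subsection{Markov Decision Process}
Consider a Markov decision process with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $\mathsf P$, rewards $|r|\le r_{\max}$ and discount factor $\gamma\in[0,1]$. Actions are drawn from a fixed behavior policy with stationary distribution $\mu$. We write $\mE_\mu$ for the expectation over a stationary transition $O=(S,A,S')$.

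In the \emph{i.i.d.\ setting}, the samples $O_0,O_1,\dots$ are independent stationary transitions. In the \emph{Markovian setting}, $O_t=(s_t,a_t,s_{t+1})$ comes from one trajectory with an arbitrary initial state. We let $\mE_t$ denote expectation given $O_0,\dots,O_{t-1}$ and, in the Markovian setting, $s_t$.

\subsection{Linear Function Approximation}
Action values are approximated by $\theta^\top\phi_{s,a}$, with features $\phi_{s,a}\in\mathbb R^N$. Each $\theta$ determines a target policy $\pi_\theta$. For a transition $o=(s,a,s')$, put
\[
\bar V_{s'}(\theta)=\sum_{a'}\pi_\theta(a'|s')\,\theta^\top\phi_{s',a'},\qquad
\delta_o(\theta)=r(o)+\gamma\bar V_{s'}(\theta)-\theta^\top\phi_{s,a}.
\]
Let $C=\mE_\mu[\phi_{S,A}\phi_{S,A}^\top]$ and $h(\theta)=\mE_\mu[\delta_O(\theta)\phi_{S,A}]$. The objective and the target of the fast parameter are
\[
J(\theta)=h(\theta)^\top C^{-1}h(\theta)\ge0,\qquad \omega^*(\theta)=C^{-1}h(\theta).
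\]

\subsection{Greedy-GQ Algorithm}
For $x=(\theta,\omega)$, define
\begin{align*}
G(x,o)&=\delta_o(\theta)\phi_{s,a}-\gamma(\omega^\top\phi_{s,a})\nabla\bar V_{s'}(\theta),\\
H(x,o)&=(\delta_o(\theta)-\omega^\top\phi_{s,a})\phi_{s,a}.
\end{align*}
Let $F=(G,H)$, and let $\bar F=(\bar G,\bar H)$ be its mean under $\mE_\mu$. From a fixed $x_0$, Greedy-GQ generates $x_t=(\theta_t,\omega_t)$ by
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\alpha G(x_t,O_t),\qquad
\omega_{t+1}=\omega_t+\beta H(x_t,O_t).
\end{equation}
As in \cite{gl,wzz}, the output is $\theta_W$, where $W$ is uniform on $\{0,\dots,T-1\}$ and independent of the samples.

For the projected version, let $\Theta$ and $\Omega$ be closed balls centered at the origin with $\omega^*(\Theta)\subseteq\Omega$. Starting in $X=\Theta\times\Omega$, it runs
\begin{equation}\label{eq:proj}
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha G(x_t,O_t)\big),\qquad
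\omega_{t+1}=\Pi_\Omega\big(\omega_t+\beta H(x_t,O_t)\big),
\end{equation}
where $\Pi$ is the Euclidean projection. In both versions we write $z_t=\omega_t-\omega^*(\theta_t)$.

\section{Finite-Time Error Bound for Greedy-GQ}

\subsection{Technical Assumptions}
The four assumptions of \cite{wzz} are in force throughout, the last one only in the Markovian setting.

\begin{assumption}[Solvability]\label{a:C}
The least eigenvalue $\lambda$ of $C$ is positive.
\end{assumption}
\begin{assumption}[Bounded features]\label{a:phi}
$\|\phi_{s,a}\|\le1$ for all $(s,a)$. In particular, $\lambda\le1$.
\end{assumption}
\begin{assumption}[Smooth policy]\label{a:pi}
For all $(s,a)$, the map $\theta\mapsto\nabla\pi_\theta(a|s)$ is bounded in norm by $k_1$ and is $k_2$-Lipschitz.
\end{assumption}
\begin{assumption}[Uniform ergodicity]\label{a:mix}
For some $m>0$ and $\rho\in(0,1)$, we have $d_{TV}(\mathbb P(s_k\in\cdot\,|\,s_0=s),\mu)\le m\rho^k$ for all $s$ and all $k\ge1$.
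\end{assumption}

Appendix A of \cite{wzz} adds two conventions. First, it chooses the step-sizes so that $\alpha/\beta$ is below a problem-dependent constant. Second, it introduces a projection to ensure $\|\theta_t\|,\|\omega_t\|\le R$, but computes with the unprojected updates \eqref{eq:alg}. Its working hypothesis is therefore case (i) below, which is also the setting of \cite{wz}. Case (ii) allows the projections to act.

\subsection{Finite-time Error Bound and Sample Complexity}
\begin{theorem}\label{thm:main}
Fix $R>0$. Let $\alpha=c_\alpha T^{-a}$ and $\beta=c_\beta T^{-b}$, with $c_\alpha,c_\beta>0$ and $0<b\le a\le1$. If $a=b$, let $c_\alpha/c_\beta$ be at most a problem-dependent positive constant. Suppose that either
\begin{itemize}
\item[(i)] the iterates follow \eqref{eq:alg} and satisfy $\|\theta_t\|,\|\omega_t\|\le R$ almost surely for $t\le T$; or
\item[(ii)] the iterates follow \eqref{eq:proj}, $\Theta$ has radius $R$, and no $\theta$ with $\|\theta\|=R$ satisfies $\nabla J(\theta)=-c\,\theta$ for some $c\ge0$.
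\end{itemize}
Then, in both the i.i.d.\ and the Markovian setting,
\begin{equation}\label{eq:rate}
\mE\|\nabla J(\theta_W)\|^2=\mathcal O\Big(\frac1{T^{1-a}}+\frac1{T^b}\Big).
\end{equation}
\end{theorem}

For $\frac12\le a\le1$ and $0<b\le a$, the i.i.d.\ and Markovian bounds in \cite[Theorem 1]{wzz} are, respectively,
\[
\mathcal O\Big(\frac1{T^{1-a}}+\frac1{T^{1-b}}+\frac1{T^b}\Big)
\quad\text{and}\quad
\mathcal O\Big(\frac{\log T}{T^{1-a}}+\frac1{T^{1-b}}+\frac{\log T}{T^b}\Big).
\]
Both follow from \eqref{eq:rate}.

\begin{corollary}
In Theorem \ref{thm:main}, the choice $a=b=\frac12$ gives $\mE\|\nabla J(\theta_W)\|^2=\mathcal O(1/\sqrt T)$ in both settings. Hence $\mathcal O(\epsilon^{-2})$ samples make this quantity at most $\epsilon$.
\end{corollary}

We deduce Theorem \ref{thm:main} from an explicit bound that needs neither (i) nor the boundary condition in (ii). Let $L\ge1$ be the regularity constant of Lemma \ref{lem:reg} in the appendix, and set
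\[
K=\frac{5L^2}{\lambda},\qquad
\tau=\begin{cases}0&\text{(i.i.d.)},\\[2pt] 2+\frac{2m\rho}{1-\rho}&\text{(Markovian)},\end{cases}
\qquad \varepsilon=(1+4\tau)L^3\beta .
\]
Stationarity on $\Theta$ is measured by the usual gradient mapping
\[
\nabla_\Theta J(\theta)=4K\Big(\theta-\Pi_\Theta\Big(\theta-\frac{\nabla J(\theta)}{4K}\Big)\Big).
\]
It equals $\nabla J(\theta)$ whenever $\theta-\nabla J(\theta)/(4K)\in\Theta$.

\begin{theorem}\label{thm:explicit}
If $0<2K\alpha\le\lambda\beta$, then for every $T\ge1$ the iterates of \eqref{eq:proj} satisfy
\begin{equation}\label{eq:explicit}
\mE\|\nabla_\Theta J(\theta_W)\|^2\le
\frac{16\big(J(\theta_0)+\lambda\|z_0\|^2+2\varepsilon\big)}{\alpha T}+48K\varepsilon .
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app}.

\subsection{Discussion on Technical Challenges}
A natural potential is $J(\theta_t)+\lambda\|z_t\|^2$. Its increment contains $\omega^*(\theta_{t+1})-\omega^*(\theta_t)$, which must be linearized, and a projection spoils the conditional mean of the linear term. For i.i.d.\ data we use instead
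\[
\min_{y\in\Theta}\Big\{J(y)+K\|\theta_t-y\|^2+K\frac\alpha\beta\|\omega_t-\omega^*(y)\|^2\Big\}.
\]
Here $J$ and $\omega^*$ are evaluated only at $y$. The iterates enter through two squared distances, which projections can only decrease. The weight $\alpha/\beta$ gives both updates the same effective step-size, so their first-order terms form a single inner product with $F$. For Markovian data, one correction term therefore cancels the bias in both updates.

\subsection{Discussion on Theoretical Results}
When projections act, a bound on $\nabla J$ itself requires some condition on the ball. Take one state, one action, $\phi=1$, $\gamma=\frac12$ and $r=R$. All four assumptions hold, but $J(\theta)=(R-\theta/2)^2$, so $|J'(\theta)|\ge R/2$ throughout $[-R,R]$. The condition in case (ii) excludes this obstruction, namely a constrained stationary point on the boundary. Theorem \ref{thm:explicit} remains valid when such points exist.

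The requirement $\omega^*(\Theta)\subseteq\Omega$ corresponds to the bound $\|z_t\|\le2R$ used in \cite{wzz}. If $\Theta$ has radius $R$, then radius $(r_{\max}+2R)/\lambda$ always suffices for $\Omega$. Our threshold $\lambda/(2K)$ for $\alpha/\beta$ is not optimized and may be smaller than the one in the appendix of \cite{wzz}. For large $T$ it matters only when $a=b$, and it does not affect the rates. Like \cite{wzz}, we do not prove that the unprojected iterates stay bounded.

\section{Conclusion}
The finite-time bounds for Greedy-GQ follow from one envelope inequality, without a separate analysis of the tracking error. The argument gives the same order for Markovian as for i.i.d.\ samples, and it applies to the algorithm with its projections in place.

\appendices
\section{Analysis for Greedy-GQ}\label{app}
For $y\in\Theta$, write $\tilde y=(y,\omega^*(y))$, which is a point of $X$. We begin with the properties of the algorithm that the proof uses.

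\begin{lemma}[Regularity]\label{lem:reg}
We have
\begin{equation}\label{eq:mean}
\bar G(\theta,\omega^*(\theta))=-\tfrac12\nabla J(\theta),\qquad
\bar H(\theta,\omega)=-C(\omega-\omega^*(\theta)).
\end{equation}
There is a constant $L\ge\max\{1,\operatorname{diam}X\}$, independent of $\alpha$, $\beta$ and $T$, such that every $F(\cdot,o)$ is bounded by $L$ and $L$-Lipschitz on $X$, and $h$ and $\nabla J$ are $L$-Lipschitz on $\Theta$. Consequently $\omega^*$ is $(L/\lambda)$-Lipschitz on $\Theta$, and
\begin{equation}\label{eq:smooth}
|J(y)-J(\theta)-\langle\nabla J(\theta),y-\theta\rangle|\le\tfrac L2\|y-\theta\|^2
\qquad(\theta,y\in\Theta).
\end{equation}
\end{lemma}
\begin{proof}
Consider the functions that are bounded and Lipschitz on $X$, uniformly in the states and actions. This class is closed under finite sums, products and $\mE_\mu$. By Assumptions \ref{a:phi} and \ref{a:pi}, it contains $\theta$, $\omega$, $r$, $\phi$, $\pi_\theta$ and $\nabla\pi_\theta$. It therefore contains
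\[
\nabla\bar V_{s}(\theta)=\sum_a\big(\pi_\theta(a|s)\phi_{s,a}+(\theta^\top\phi_{s,a})\nabla\pi_\theta(a|s)\big),
\]
as well as $\delta$, $F$, $h$ and $\omega^*$. These bounds justify differentiating under the expectation, which gives
\[
\tfrac12\nabla J(\theta)=\mE_\mu\big[(\gamma\nabla\bar V_{S'}(\theta)-\phi_{S,A})\phi_{S,A}^\top\big]\,\omega^*(\theta).
\]
So $\nabla J$ is in the class too, and $L$ exists. Both identities in \eqref{eq:mean} now follow from $C\omega^*(\theta)=h(\theta)$.
\end{proof}

\begin{lemma}[Mean direction]\label{lem:drift}
Let $x=(\theta,\omega)\in X$, $y\in\Theta$ and $z=\omega-\omega^*(\theta)$. Then
\[
2\langle\bar F(x),x-\tilde y\rangle\le J(y)+K\|\theta-y\|^2-J(\theta)-\lambda\|z\|^2 .
\]
\end{lemma}
\begin{proof}
Let $d=\|\theta-y\|$. Lemma \ref{lem:reg} gives $\|\bar G(x)+\frac12\nabla J(\theta)\|\le L\|z\|$. Hence, by \eqref{eq:smooth},
\[
2\langle\bar G(x),\theta-y\rangle\le J(y)-J(\theta)+\tfrac L2d^2+2Ld\|z\|.
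\]
Since $\bar H(x)=-Cz$ and $\omega-\omega^*(y)=z+C^{-1}(h(\theta)-h(y))$,
\[
2\langle\bar H(x),\omega-\omega^*(y)\rangle
=-2z^\top Cz-2\langle z,h(\theta)-h(y)\rangle
\le-2\lambda\|z\|^2+2Ld\|z\|.
\]
Add the two bounds, and use $4Ld\|z\|\le\lambda\|z\|^2+4L^2d^2/\lambda$ and $L/2+4L^2/\lambda\le K$.
\end{proof}

We next define the correction for the noise. In the i.i.d.\ setting, let $u_t=0$. In the Markovian setting, let $u_t(x)=u(x,s_t)$, where
\[
u(x,s)=\sum_{k\ge0}\big(\mE[F(x,O_k)\,|\,s_0=s]-\bar F(x)\big).
\]
The $k$th term is the integral of $F(x,\cdot)$ against a signed measure that does not depend on $x$. The total variation norm of this measure is at most $2$ for $k=0$, and at most $2m\rho^k$ for $k\ge1$ by Assumption \ref{a:mix}. Thus, in both settings, $u_t$ is bounded by $\tau L$ and $\tau L$-Lipschitz on $X$. Moreover,
\begin{equation}\label{eq:poisson}
\mE_t[F(x,O_t)+u_{t+1}(x)]=\bar F(x)+u_t(x).
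\end{equation}
This is immediate for i.i.d.\ samples. For Markovian samples it follows from the Markov property by shifting the index of the series.

For the iterates of \eqref{eq:proj} and $y\in\Theta$, define
\[
D_t(y)=\|\theta_t-y\|^2+\frac\alpha\beta\|\omega_t-\omega^*(y)\|^2+2\alpha\langle u_t(x_t),x_t-\tilde y\rangle .
\]

\begin{lemma}[One step]\label{lem:step}
If $\alpha\le\beta$, then for each fixed $y\in\Theta$,
\[
\mE_tD_{t+1}(y)\le D_t(y)+2\alpha\langle\bar F(x_t),x_t-\tilde y\rangle+\alpha\varepsilon .
\]
\end{lemma}
\begin{proof}
The projections do not increase the distances to $y\in\Theta$ and $\omega^*(y)\in\Omega$. Expanding the squares, the sum of the first two terms of $D_t(y)$ therefore grows in one step by at most
\[
2\alpha\langle F(x_t,O_t),x_t-\tilde y\rangle+\alpha\beta L^2 .
\]
The map $x\mapsto\langle u_{t+1}(x),x-\tilde y\rangle$ is $2\tau L^2$-Lipschitz on $X$, and $\|x_{t+1}-x_t\|\le\beta L$. So the third term grows by at most
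\[
2\alpha\langle u_{t+1}(x_t)-u_t(x_t),x_t-\tilde y\rangle+4\alpha\beta\tau L^3 .
\]
Add these bounds and take $\mE_t$. Since $x_t$ is determined by the past, \eqref{eq:poisson} applies with $x=x_t$ and gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
Define
\[
\Phi_t(y)=J(y)+KD_t(y),\qquad
\Phi_t^*=\min_{y\in\Theta}\Phi_t(y),\qquad
U_t=J(\theta_t)+\lambda\|z_t\|^2 .
\]
The hypothesis $2K\alpha\le\lambda\beta$ implies $\alpha\le\beta$. It also bounds the third term of $KD_t(y)$ in absolute value by $2K\alpha\tau L^2\le\varepsilon$, and the second term by
\[
\frac\lambda2\|\omega_t-\omega^*(y)\|^2\le\lambda\|z_t\|^2+\frac{L^2}{\lambda}\|\theta_t-y\|^2 .
\]
Hence
\begin{equation}\label{eq:sandwich}
J(y)+K\|\theta_t-y\|^2-\varepsilon\;\le\;\Phi_t(y)\;\le\;J(y)+2K\|\theta_t-y\|^2+\lambda\|z_t\|^2+\varepsilon .
\end{equation}

For each fixed $y$, Lemmas \ref{lem:step} and \ref{lem:drift} and the lower bound in \eqref{eq:sandwich} give
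\begin{align*}
\mE_t\Phi_{t+1}^*\le\mE_t\Phi_{t+1}(y)
&\le\Phi_t(y)+K\alpha\big(J(y)+K\|\theta_t-y\|^2-U_t+\varepsilon\big)\\
&\le(1+K\alpha)\Phi_t(y)-K\alpha U_t+2K\alpha\varepsilon .
\end{align*}
Take the infimum over $y$ in a countable dense subset of $\Theta$. As $\Phi_t$ is continuous, we obtain, almost surely,
\begin{equation}\label{eq:descent}
\mE_t\Phi_{t+1}^*\le\Phi_t^*-K\alpha(U_t-\Phi_t^*)+2K\alpha\varepsilon .
\end{equation}

To bound $U_t-\Phi_t^*$ from below, take $y=\Pi_\Theta(\theta_t-\nabla J(\theta_t)/(4K))$. The optimality condition for this projection gives $\langle\nabla J(\theta_t),y-\theta_t\rangle\le-4K\|\theta_t-y\|^2$. So $J(y)\le J(\theta_t)-3K\|\theta_t-y\|^2$ by \eqref{eq:smooth}, and the upper bound in \eqref{eq:sandwich} yields
\begin{equation}\label{eq:gap}
\Phi_t^*\le U_t-K\|\theta_t-y\|^2+\varepsilon
=U_t-\frac{\|\nabla_\Theta J(\theta_t)\|^2}{16K}+\varepsilon .
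\end{equation}
Combining \eqref{eq:descent} and \eqref{eq:gap},
\[
\frac{\alpha}{16}\,\mE\|\nabla_\Theta J(\theta_t)\|^2\le\mE\Phi_t^*-\mE\Phi_{t+1}^*+3K\alpha\varepsilon .
\]
Sum over $t=0,\dots,T-1$ and divide by $\alpha T/16$. Since $\Phi_0^*\le U_0+\varepsilon$ by \eqref{eq:gap} and $\Phi_T^*\ge-\varepsilon$ by \eqref{eq:sandwich}, this proves \eqref{eq:explicit}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For fixed $\Theta$ and $\Omega$, the condition $2K\alpha\le\lambda\beta$ holds for all large $T$ if $a>b$, and for all $T$ if $a=b$ and $c_\alpha/c_\beta\le\lambda/(2K)$. The right-hand side of \eqref{eq:explicit} is then $\mathcal O(T^{a-1}+T^{-b})$. It remains to replace $\nabla_\Theta J$ by $\nabla J$.

In case (i), let $\Theta$ have radius $R+\max_{\|\theta\|\le R}\|\nabla J(\theta)\|$. Let $\Omega$ be a ball of radius at least $R$ that contains $\omega^*(\Theta)$. The iterates of \eqref{eq:alg} stay in $X$, so they also satisfy \eqref{eq:proj}. Since $4K\ge1$, the point $\theta_t-\nabla J(\theta_t)/(4K)$ lies in $\Theta$. Thus $\nabla_\Theta J(\theta_t)=\nabla J(\theta_t)$.

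In case (ii), the two gradients agree outside the compact set
\[
B=\{\theta\in\Theta:\|\theta-\nabla J(\theta)/(4K)\|\ge R\}.
\]
A zero of $\nabla_\Theta J$ in $B$ would satisfy $\|\theta\|=R$ and $\nabla J(\theta)=-c\,\theta$ with $c\ge0$, which is excluded. By continuity, $\|\nabla J\|/\|\nabla_\Theta J\|$ is bounded on $B$. Hence $\|\nabla J\|\le c'\|\nabla_\Theta J\|$ on all of $\Theta$, with $c'$ independent of $T$. \qed

\end{document}
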